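# Deep Nash Equilibria in Convex Cooperative Games: A Sharp log log n Horizon for the Mean-Field Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-state dynamic games in which $n$ homogeneous players share one cost are studied. A deep Nash equilibrium is a symmetric sequential equilibrium of players who observe the empirical distribution of their states. Suppose that the dynamics are decoupled with positive transition probabilities, and that the cost is smooth and strongly convex in this distribution. Over $T$ stages, every equilibrium without information sharing is within $O(T/n)$ of the mean-field optimum, and every deep Nash equilibrium is within $2^{2^{T+O(1)}}/n$. The double exponential is necessary in every such game that has no action cost and is controllable around the optimal distribution. In these games, the approximation of the worst equilibrium breaks down at horizon $\log_2\log_2 n+O(1)$ and, under discounting, at a discount factor of order $n^{-1/2}$. The general finite-horizon construction uses history-dependent strategies, and a three-state example attains the same growth with Markov strategies. If strong convexity is weakened to strict convexity, the shortest horizon at which convergence can fail is four. Finally, for controllable and non-degenerate games, convex or not, every feasible mean-field flow is a limit of stationary deep Nash equilibria at any fixed discount factor.

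## I. Introduction

Large groups of identical agents often pursue a single objective, as in load balancing, demand response and swarm control. When no agent can improve the objective alone, the group is at a Nash equilibrium, which need not be a team optimum. For static teams with a smooth convex cost, the two notions agree under standard regularity conditions [2]. In a dynamic game, their relation depends on what the agents observe.

Arabneydi and Aghdam [1] treat cooperative and non-cooperative costs in one finite-state model. They call the empirical distribution of the states the *deep state*. They compare the *deep Nash equilibrium* of players who observe it with a mean-field strategy that needs no sharing. Their Theorems 3 and 5 state a performance gap of order $n^{-1/2}$, provided that the finite- and infinite-population equations have unique solutions. Their constants grow at most exponentially with the horizon, and the discount factor is unrestricted for decoupled dynamics.

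For a purely cooperative cost, this uniqueness hypothesis fails. One player in an infinite population cannot affect the common cost, so every feedback law solves the mean-field equation. A natural way to extend the results of [1] is to assume convexity instead, and to compare with the optimal mean-field strategy. This paper determines how far that extension can go.

The existing positive results do not settle the question. Those in [3]–[5] concern optimal strategies, and [6] constructs approximately person-by-person optimal ones. They do not bound the cost of all equilibria under sharing. The discrete-time convergence theorem of [7] requires short horizons and small time steps.

On the negative side, stagewise efficiency bounds can fail in Markov games with decoupled dynamics [8]. Punishments can also prevent convergence to the mean-field game when a single deviation is detectable [10] or the cost is ergodic [11], [12]. The closest quantitative result that we know is [9], where $2^{\Omega(T)}$ players are needed before the mean-field strategy is an approximate equilibrium. That result concerns a different measure of error, and it relies on population-dependent dynamics that amplify fluctuations. Here the number of players needed is *doubly* exponential, although the dynamics are decoupled and the cost is strongly convex.

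The mechanism is as follows. A player changes the common cost by order $1/n$, but can change the probability of a public event by order $n^{-1/2}$. Two continuation equilibria whose costs differ by $\varepsilon$ can therefore hold the population at distance $\varepsilon\sqrt n$ from its optimum. This costs about $n\varepsilon^2$, so $n\varepsilon$ is squared at every stage. Using several continuation equilibria to create incentives is a classical idea [13]–[15], and the $n^{-1/2}$ scale of influence goes back to [16], [17]. We show that sampling noise starts the squaring, and that no symmetric equilibrium can amplify errors faster.

Section II formulates the problem, and Section III bounds the incentives that the deep state can provide. Sections IV and V treat finite and infinite horizons. Section VI gives an example, and Section VII concludes.

## II. Problem Formulation

### A. Notation

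The state and action sets $\mathcal X$ and $\mathcal U$ are finite, with $|\mathcal X|\ge2$. Let $\mathcal P$ be the simplex of distributions on $\mathcal X$, with vertices $e_x$. Let $\mathcal E_n\subset\mathcal P$ be the set of empirical distributions of $n\ge2$ points. The Euclidean norm is $|\cdot|$, and $B(z,\eta)$ is a closed ball. Balls, interiors and gradients are relative to the affine hull of $\mathcal P$. Write $\tau_n=\log_2\log_2n$. The constants $c,C,k_0$ below do not depend on $n$ or $T$.

### B. Model

Player $i$ has state $x^i_t$ and action $u^i_t$, and the deep state is $d_t=\frac1n\sum_ie_{x^i_t}$. The initial states are i.i.d. with law $P_X$. Given the current states and actions, the next states are independent with laws $P(\cdot\mid x^i_t,u^i_t,d_t)$. At stage $t$ every player pays

$$\frac1n\sum_{i=1}^n r(x^i_t,u^i_t,d_t)+F(d_{t+1}).$$

The functions $P,r,F$ are continuous on $\mathcal P$ and do not depend on $n$. Costs are summed over $T$ stages, or over all stages with weights $\beta^{t-1}$, $\beta\in(0,1)$. This is the cooperative model of [1], with the term $F$ booked one stage early.

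A *local law* $\gamma$ assigns an action distribution $\gamma(\cdot\mid x)$ to each state. Define

$$\ell(d,\gamma)=\sum_{x,u}d(x)\gamma(u|x)\,r(x,u,d),\qquad f(d,\gamma)=\sum_{x,u}d(x)\gamma(u|x)\,P(\cdot|x,u,d).$$

If all players use $\gamma$ at $d$, the next deep state $d^+$ has mean $f(d,\gamma)$. By independence,

$$\mathbb E|d^+-f(d,\gamma)|^2\le\frac1n,\qquad \mathbb P\big(|d^+-f(d,\gamma)|\ge\eta\big)\le\frac1{n\eta^2}.\tag{1}$$

**Assumption 1.** The functions $P$ and $r$ do not depend on $d$, and $P\ge\rho>0$. The function $F$ is convex and has an $L$-Lipschitz gradient, $L>0$.

We call $F$ $\mu$-strongly convex if $\mu>0$ and $F-\frac\mu2|\cdot|^2$ is convex. The lower bounds also use the following controllability condition.

**Assumption 2.** The action cost $r$ is zero. The function $F$ has a unique minimizer $m^*$, with $F(m^*)=0$, and

$$m^*\in O:=\operatorname{int}\bigcap_{x\in\mathcal X}\operatorname{conv}\{P(\cdot|x,u):u\in\mathcal U\}.$$

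### C. Admissible strategies

Under *no sharing* (NS), player $i$ draws its action from $g^i_t(x^i_t)$. Under *deep state sharing* (DSS), it draws from $g^i_t(x^i_t,d_{1:t})$. A DSS strategy is *fair* if all players use the same local law $g_t(d_{1:t})$. Its *value* $W(d_{1:t})$, the expected remaining cost, is then the same for all players. A fair strategy is *Markov* if $g_t$ depends only on $d_t$, and *stationary* if it is also independent of $t$.

**Definition 1 (Deep Nash equilibrium [1]).** A fair DSS strategy is a deep Nash equilibrium (DNE) if no player can lower its expected remaining cost by deviating, after any history $d_{1:t}$ and from any state $x$ with $d_t(x)>0$.

The mean-field optimum is

$$\hat W_T(m)=\min_{\gamma_{1:T}}\sum_{t=1}^T\big[\ell(m_t,\gamma_t)+F(m_{t+1})\big],\qquad m_1=m,\quad m_{t+1}=f(m_t,\gamma_t).$$

Its discounted counterpart is denoted by $\hat W^\beta$. Both vanish under Assumptions 1 and 2.

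**Definition 2 (Performance gap).** Let $\Gamma_n(T)$ be the supremum of $W(d_1)-\hat W_T(d_1)$ over all $T$-stage DNEs and all $d_1\in\mathcal E_n$. Define $\Gamma^\beta_n$ in the same way for the discounted game.

**Problem 1.** Bound the performance gap of all equilibria under NS and of all DNEs under DSS.

**Problem 2.** Construct DNEs that attain the bound.

### D. Main contributions

1. Under Assumption 1 and strong convexity, $\Gamma_n(T)\le 2^{2^{T+C}}/n$ (Theorem 2).
2. If Assumption 2 also holds, then $\Gamma_n(T)\ge c\min\{1,2^{2^{T-k_0}}/n\}$ for large $n$ and all $T\ge k_0$ (Theorem 3). In a three-state example, Markov equilibria suffice (Theorem 4).
3. Under Assumption 1 and strict convexity, the gap vanishes for $T\le3$ and need not vanish for $T=4$ (Theorems 2 and 4).
4. Under Assumptions 1 and 2, the critical discount factor has order $n^{-1/2}$ (Theorem 5). Under a separate controllability and non-degeneracy condition, stationary DNEs approximate every feasible flow (Theorem 6).

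## III. Incentives in the Finite-Population Game

For $\phi:\mathcal E_n\to\mathbb R$, let $Q(d,\gamma;\phi)=\ell(d,\gamma)+\mathbb E\phi(d^+)$. Call $\gamma$ *critical* for $(d,\phi)$ if the derivative of $Q(d,\cdot\,;\phi)$ at $\gamma$ in the direction $\gamma'-\gamma$ is nonnegative for every local law $\gamma'$. Local minimizers are critical. The first lemma is a dynamic form of a known property of symmetric teams [18].

**Lemma 1.** A fair strategy is a DNE if and only if, after every history, $g_t(d_{1:t})$ is critical for $(d_t,F+\beta W(d_{1:t},\cdot))$. Here $\beta=1$ for a finite horizon.

*Proof.* Against a fair strategy, player $i$ faces a Markov decision process with state $(x^i_t,d_{1:t})$ and bounded costs. It therefore suffices to check one-stage deviations. The expected cost is affine in each player's mixed action. Hence the directional derivative is the sum over $i$ of the change in cost when player $i$ alone switches from $\gamma$ to $\gamma'$. If no deviation is profitable, this sum is nonnegative. Conversely, if $\gamma'$ differs from $\gamma$ only at $x$, the sum is $nd_t(x)$ times the change caused by one player in state $x$. ∎

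The next theorem uses the anonymity of the deep state. A function of the deep state gives incentives of order $\sqrt n$ only in directions that move the population mean.

**Theorem 1.** Let $Y_1,\dots,Y_n$ be independent with laws $p_i\ge\rho$, and let $D=\frac1n\sum_ie_{Y_i}$. Let $0\le\psi\le\varepsilon$ on $\mathcal E_n$. Let $\Delta_i$ be the change in $\mathbb E\psi(D)$ when $p_i$ alone is replaced by $q_i\in\mathcal P$. Then, with $K=2/\rho$,

$$\Big|\sum_i\Delta_i\Big|\le K\varepsilon\Big(1+\sqrt n\,\Big|\frac1n\sum_i(q_i-p_i)\Big|\Big).$$

*Proof.* Put $Z=\psi(D)$ and take the first two levels of its Hoeffding decomposition [19]:

$$\psi_i(y)=\mathbb E[Z|Y_i=y]-\mathbb EZ,$$
$$\psi_{ij}(y,z)=\mathbb E[Z|Y_i=y,Y_j=z]-\mathbb EZ-\psi_i(y)-\psi_j(z).$$

The variables $\psi_i(Y_i)$ and $\psi_{ij}(Y_i,Y_j)$, $i<j$, are projections of $Z-\mathbb EZ$ onto mutually orthogonal subspaces. Since $\operatorname{Var}Z\le\varepsilon^2/4$,

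$$\rho\sum_i|\psi_i|^2+\rho^2\sum_{i<j}\|\psi_{ij}\|_\infty^2\le\varepsilon^2/4.\tag{2}$$

Let $h_i=q_i-p_i$ and $\bar h=\frac1n\sum_ih_i$. Then $\Delta_i=h_i\cdot\psi_i$, and

$$\sum_ih_i\cdot\psi_i=\bar h\cdot\sum_i\psi_i+\frac1n\sum_{i<j}(h_i-h_j)\cdot(\psi_i-\psi_j).\tag{3}$$

By (2) and the Cauchy–Schwarz inequality, the first term is at most $|\bar h|\,\varepsilon\sqrt{n}/(2\sqrt\rho)$ in absolute value.

Exchanging the values of $Y_i$ and $Y_j$ does not change $D$. Thus $\mathbb E[Z|Y_i=y,Y_j=z]$ is symmetric in $(y,z)$, which gives

$$(\psi_i-\psi_j)(y)-(\psi_i-\psi_j)(z)=\psi_{ij}(z,y)-\psi_{ij}(y,z).$$

The vector $h_i-h_j$ sums to zero and has $\ell_1$-norm at most $4$. Therefore $|(h_i-h_j)\cdot(\psi_i-\psi_j)|\le4\|\psi_{ij}\|_\infty$. By (2) and Cauchy–Schwarz, the second term of (3) is at most $\sqrt2\,\varepsilon/\rho$ in absolute value. ∎

Call $V:\mathcal P\to\mathbb R$ *$\Lambda$-regular* if for each $m\in\mathcal P$ there is a vector $\nabla V(m)$ such that

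$$0\le V(m')-V(m)-\nabla V(m)\cdot(m'-m)\le\tfrac\Lambda2|m'-m|^2\quad\text{for all }m'\in\mathcal P.$$

**Lemma 2.** Under Assumption 1, $\hat W_k$ is $k|\mathcal X|L$-regular and $\hat W^\beta$ is $|\mathcal X|L/(1-\beta)$-regular. They bound from below the cost of any strategy profile from a given deep state.

*Proof.* See Appendix A. ∎

**Lemma 3.** Let Assumption 1 hold. Let $b$ be a convex nondecreasing function such that

$$F(m')-F(m)-\nabla F(m)\cdot(m'-m)\ge b(|m'-m|)\quad\text{on }\mathcal P^2.$$

Let $V$ be $\Lambda$-regular, $\phi=F+V$ and $0\le\psi\le\varepsilon$. If $\gamma$ is critical for $(d,\phi+\psi)$, then

$$Q(d,\gamma;\phi+\psi)\le\min_{\gamma'}\{\ell(d,\gamma')+\phi(f(d,\gamma'))\}+\frac{L+\Lambda}n+(K+1)\varepsilon+\max_{0\le s\le\sqrt2}\{K\varepsilon\sqrt n\,s-b(s)\}.$$

*Proof.* Let $\gamma'$ attain the minimum, and put $m'=f(d,\gamma')$ and $s=|m'-f(d,\gamma)|$. Let $Y_i$ be the next states under $\gamma$, with empirical distribution $D$. Let $Y_i'$ be next states under $\gamma'$, drawn independently of them. Since $\phi$ is $(L+\Lambda)$-regular,

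$$\begin{aligned}\sum_i\mathbb E\Big[\phi\Big(D+\frac{e_{Y_i'}-e_{Y_i}}n\Big)-\phi(D)\Big]&\le\mathbb E[\nabla\phi(D)\cdot(m'-D)]+\frac{L+\Lambda}n\\&\le\phi(m')-\mathbb E\phi(D)-b(s)+\frac{L+\Lambda}n.\end{aligned}\tag{4}$$

The last step uses $\mathbb Eb(|m'-D|)\ge b(s)$. By criticality, the unilateral changes in the total cost have a nonnegative sum. Bounding the part due to $\psi$ by Theorem 1 gives

$$\ell(d,\gamma)+\mathbb E\phi(D)\le\ell(d,\gamma')+\phi(m')-b(s)+\frac{L+\Lambda}n+K\varepsilon(1+\sqrt n\,s).$$

Adding $\mathbb E\psi(D)\le\varepsilon$ proves the claim. ∎

## IV. Finite Horizon

### A. Solution of Problem 1

Part (a) below is a quantitative form of Radner's argument [2] and serves as a benchmark.

**Theorem 2.** Let Assumption 1 hold.

(a) Every Nash equilibrium under NS costs at most $\hat W_T(P_X)+TL/n$.

(b) If $F$ is $\mu$-strongly convex, then for all $n$ and $T$,

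$$\Gamma_n(T)\le\frac{A^{2^T}}n,\qquad A=|\mathcal X|L+K+3+\frac{K^2}{2\mu}.$$

(c) If $F$ is strictly convex, then $\Gamma_n(T)\to0$ as $n\to\infty$ for $T\le3$.

*Proof.* (a) Let one player switch to the mean-field optimal laws for $P_X$. Under NS, the other trajectories are unaffected, and the new trajectory can be drawn independently of all the original ones. Sum the changes in cost over the choice of player, and apply (4) at each stage with $V=0$ and $b=0$. The sum is at most $\hat W_T(P_X)+TL/n$ minus the equilibrium cost. At an equilibrium it is nonnegative.

(b) After its first stage, a $(k+1)$-stage DNE continues as a $k$-stage DNE. By Lemma 2, the continuation value is $\hat W_k+\psi$ with $0\le\psi\le\Gamma_n(k)$. Lemmas 1 and 3 give

$$\Gamma_n(k+1)\le\frac{(k+1)|\mathcal X|L}n+(K+1)\Gamma_n(k)+\max_{0\le s\le\sqrt2}\{K\Gamma_n(k)\sqrt n\,s-b(s)\},\tag{5}$$

with $\Gamma_n(0)=0$. For $b(s)=\mu s^2/2$, the maximum is at most $K^2n\Gamma_n(k)^2/(2\mu)$. Hence $a_k=n\Gamma_n(k)+k+1$ satisfies $a_0=1$ and $a_{k+1}\le Aa_k^2$. It follows that $Aa_T\le A^{2^T}$.

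(c) Taking $b=0$ in (5) gives $\Gamma_n(1)=O(1/n)$. Fix $\alpha>0$. By strict convexity and compactness, $b(s)=\mu_\alpha(s-\alpha)^+$ is admissible for some $\mu_\alpha>0$. For large $n$ we have $K\Gamma_n(1)\sqrt n\le\mu_\alpha$, so

$$\Gamma_n(2)\le O(1/n)+\alpha K\Gamma_n(1)\sqrt n.$$

Since $\alpha$ is arbitrary, $\Gamma_n(2)=o(n^{-1/2})$. One more use of (5) with $b=0$ gives $\Gamma_n(3)\to0$. ∎

### B. Solution of Problem 2

Assumptions 1 and 2 hold throughout this subsection. Fix $\delta_0>0$ with $B(m^*,3\delta_0)\subset O$.

For $p\in\mathcal P$, let $D_p$ be the empirical distribution of $n$ independent samples from $p$, and put $H_\phi(p)=\mathbb E\phi(D_p)$. By convexity and (1),

$$0\le H_F-F\le L/(2n).\tag{6}$$

For $p\in O$, there is a local law $\gamma^p$ under which the next state has law $p$ from every current state. Then $Q(d,\gamma^p;\phi)=H_\phi(p)$ for all $d$. The derivative of $H_\phi$ along $e_y-e_z$ is

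$$n\big(\mathbb E[\phi(D_p)|Y_1=y]-\mathbb E[\phi(D_p)|Y_1=z]\big).$$

At a stationary point of $H_\phi$, each player is thus indifferent to its own next state. Consequently,

$$p\in O,\ \ \nabla H_\phi(p)=0\quad\Longrightarrow\quad\gamma^p\text{ is critical for }(d,\phi)\text{ for every }d.\tag{7}$$

The next lemma shows that a small reward on two balls creates a stationary point near each of them.

**Lemma 4.** Suppose that $|z_0-z_1|>4\eta$, and that $B(z_i,2\eta)\subset O$ and $|\nabla F(z_i)|\le G$ for $i=0,1$. Let $\omega$ bound the oscillation of $H_F-F$ on the union of these two balls. Put $S=B(z_0,\eta)\cup B(z_1,\eta)$. Let $\chi:\mathcal E_n\to\mathbb R$ vanish off $S$ and satisfy $\varepsilon\le\chi\le M\varepsilon$ on $S$, where $M\ge1$. Assume that

$$n\eta^2\ge4M,\qquad\varepsilon>4G\eta+2\omega.\tag{8}$$

Then $v_i=\min_{B(z_i,2\eta)}H_{F-\chi}$ is attained at an interior point $p_i$ of the ball, and

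$$v_0\ge F(z_0)-2G\eta-M\varepsilon,\tag{9}$$

$$|v_1-v_0-F(z_1)+F(z_0)|\le(M-1)\varepsilon+\frac\varepsilon{n\eta^2}+2G\eta+\omega\le M\varepsilon.\tag{10}$$

*Proof.* Let $j\ge0$ be the minimum of $H_F-F$ on the two balls of radius $2\eta$. Convexity and (1) give

$$H_{F-\chi}(p)\ge F(z_i)+j-2G\eta-\mathbb E\chi(D_p)\quad\text{for }p\in B(z_i,2\eta),$$

$$H_{F-\chi}(z_i)\le F(z_i)+j+\omega-\varepsilon+\varepsilon/(n\eta^2).$$

If $|p-z_i|=2\eta$ and $|D_p-p|<\eta$, then $D_p\notin S$. Hence $\mathbb E\chi(D_p)\le\varepsilon/4$ on the boundary of the ball. The boundary values therefore exceed the value at the center by at least $\varepsilon/2-2G\eta-\omega>0$.

Since $\chi\le M\varepsilon$, both numbers $v_i-F(z_i)-j$ lie between $-2G\eta-M\varepsilon$ and $\omega-\varepsilon+\varepsilon/(n\eta^2)$. Together with (8), this proves (9) and (10). ∎

By (6), the choice $\omega=L/(2n)$ is always available.

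**Definition 3 (Pair).** An *$(\varepsilon,M)$-pair* of horizon $k$ consists of two $k$-stage DNEs. The *high* one has a constant value $v$. The *low* one has a value $W$ with $\varepsilon\le v-W\le M\varepsilon$ on $O\cap\mathcal E_n$. The pair is *flat with gap $\varepsilon$* if $W\equiv v-\varepsilon$. It is *Markov* if both strategies are Markov and agree after their first stage.

A flat pair with gap $\varepsilon$ is an $(\varepsilon,M)$-pair for every $M\ge1$.

Lemma 4 *extends* a pair by one stage, as follows. Play $\gamma^{p_i}$ at a new first stage. Then follow the low equilibrium if $d_2\in S$, and the high one otherwise. The continuation value is $v-\chi$, where $\chi=(v-W)\mathbf 1_S$. By (7) and Lemma 1, this is a DNE with constant value $v+v_i$. If $v_1>v_0$, the choices $i=0,1$ form a flat pair with gap $v_1-v_0$. The extension of a Markov pair is Markov.

The first pair comes from sampling noise. Players can reduce the variance of the deep state by conditioning on their own states, but ignoring this possibility is also an equilibrium. The underlying convexity effect is due to Hoeffding [20].

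**Lemma 5.** Suppose that there are states $a\ne a'$ and $\mu_0>0$ such that

$$F(m+y)+F(m-y)-2F(m)\ge\mu_0|y|^2$$

whenever $y$ is parallel to $e_a-e_{a'}$ and $m\pm y\in\mathcal P$. Put $\kappa=\mu_0\delta_0^2\rho^2/2$ and $M=\max\{1,L/(2\kappa)\}$. For all large $n$ and every $k\ge1$, there is a $(k\kappa/n,M)$-pair of horizon $k$. For $k=1$ it is Markov.

*Proof.* See Appendix B. ∎

Once the gap is large enough, it can hold the population near any point of $O$.

**Lemma 6.** For each $z\in O$ there are $c,C>0$ such that the following holds for all large $n$. A flat pair with gap in $[n^{-1/4},1+\max F]$ can be extended by any number $j\ge1$ of stages to a flat pair with gap at least $c$ and low value at least $j(F(z)-Cn^{-1/3})$.

*Proof.* Take $z_0=z$ and $z_1\in O$ with $F(z_1)>F(z_0)$. Such a point is found by moving slightly further along a ray from $m^*$. Apply Lemma 4 with $M=1$, $\eta=n^{-1/3}$ and $G=\max|\nabla F|$. Its hypotheses hold for large $n$, uniformly over gaps in the stated interval. By (10), the new gap is $F(z_1)-F(z_0)+O(n^{-1/3})$, which again lies in that interval. By (9), the low value increases by at least $F(z)-2Gn^{-1/3}$. It is initially nonnegative, so iteration proves the claim. ∎

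**Theorem 3.** Let Assumptions 1 and 2 hold, and let $F$ be $\mu$-strongly convex. There are $c>0$ and $k_0$ such that, for all large $n$ and all $T\ge k_0$, some DNE costs at least

$$c\,\min\Big\{1,\frac{2^{2^{T-k_0}}}n\Big\}\tag{11}$$

from every initial deep state. Moreover, for each $z\in O$ there is $C$ such that, for all large $n$ and all $T\ge\tau_n+C$, some DNE costs at least

$$(T-\tau_n-C)\,(F(z)-Cn^{-1/3})\tag{12}$$

from every initial deep state.

*Proof.* Take $\kappa$ and $M$ from Lemma 5, with $\mu_0=\mu$. Fix a unit zero-sum vector $w$ and a constant $L_w\ge\mu$ such that $|\nabla F(m^*+\delta w)|\le L_w\delta$ for $0\le\delta\le\delta_0$. Here we take $L_w=L$. Define

$$c_0=\frac{\mu\delta_0^2}4,\qquad c_1=\frac\mu{1024ML_w^2}.$$

*Step 1: one extension squares the gap.* Consider an $(\varepsilon,M)$-pair with $c_1n\varepsilon\ge2M$ and $\varepsilon<n^{-1/4}$. In Lemma 4, choose

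$$\eta=2\sqrt{M/n},\quad\delta=\min\Big\{\delta_0,\frac\varepsilon{8L_w\eta}\Big\},\quad z_0=m^*,\quad z_1=m^*+\delta w,\quad G=L_w\delta.$$

We have $n\varepsilon\ge2048ML_w$. For large $n$, it follows that $\delta>4\eta$, and both balls lie in $O$. Also $4G\eta\le\varepsilon/2$ and $2\omega=L/n<\varepsilon/2$, so (8) holds. Strong convexity gives

$$F(z_1)\ge\mu\delta^2/2=2\min\{c_0,c_1n\varepsilon^2\}.$$

For large $n$, we also have $M\varepsilon\le\min\{1,c_0,c_1n\varepsilon^2\}$. By (10), the extension is a flat pair whose gap $\varepsilon'$ satisfies

$$\min\{c_0,c_1n\varepsilon^2\}\le\varepsilon'\le1+\max F.$$

*Step 2: iteration.* Choose $k_0$ with $c_1k_0\kappa\ge2M$. Start from the pair of horizon $k_0$ in Lemma 5, so that $\varepsilon_0=k_0\kappa/n$. Repeat Step 1 while $\varepsilon_j<n^{-1/4}$. Since $n^{-1/4}<c_0$ for large $n$, induction gives

$$\varepsilon_j\ge\min\Big\{c_0,\frac{(2M)^{2^j}}{c_1n}\Big\},$$

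and this keeps the hypothesis $c_1n\varepsilon_j\ge2M$ in force. The iteration stops at an index $J$ with $1\le J\le\lceil\tau_n\rceil$.

Costs are nonnegative, so the high value at horizon $k_0+j$ is at least $\varepsilon_j$. This proves (11) for $T\le k_0+J$. For larger $T$, both (11) and (12) follow from Lemma 6. ∎

**Corollary 1.** Under the assumptions of Theorem 3, there are $c,C>0$ such that, for large $n$,

$$\Gamma_n(T)\le n^{-1/2}\ \text{ if }T\le\tau_n-C,\qquad\Gamma_n(T)\ge c\ \text{ if }T\ge\tau_n+C.$$

If, in addition, $P(\cdot|x,u)$ does not depend on $x$ and $T_n/\tau_n\to\theta\in(0,\infty]$, then

$$\lim_{n\to\infty}\frac{\Gamma_n(T_n)}{T_n}=\Big(1-\frac1\theta\Big)^+\sup_OF.\tag{13}$$

*Proof.* The first claim follows from Theorem 2(b) and (11). The lower bound in (13) follows from (12). For the upper bound, $f(d,\gamma)$ now always lies in the closure of $O$. By (1), each stage costs at most $\sup_OF+L/(2n)$ in expectation. By the first claim, the last $\min\{T_n,\lfloor\tau_n-C\rfloor\}$ stages together cost at most $n^{-1/2}$. ∎

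**Remark 1.** For a small fixed accuracy, the population size beyond which every DNE is nearly optimal is therefore $2^{2^{T+O(1)}}$. Under NS, $O(T)$ players suffice.

The equilibria of Theorem 3 use memory in their last $k_0$ stages. The dynamic program of [1] describes Markov equilibria, and the next result shows that restricting to them does not improve the general bound.

**Theorem 4.** Let $\mathcal X=\mathcal U=\{1,2,3\}$, $r=0$, and $P(y|x,u)=\rho+(1-3\rho)\mathbf 1\{y=u\}$ with $0<\rho<1/3$.

(a) Let $F(m)=(m(1)-m(2))^2+\lambda(m(3)-\frac13)^2$, with $\lambda>0$ sufficiently small. Then (11) and (12) hold for Markov DNEs, with $k_0=1$.

(b) Let $F(m)=(m(1)-m(2))^2+(m(3)-\frac13)^4$, which is strictly convex. For each fixed $T\ge4$ and $z\in O$, there are Markov DNEs that cost at least $(T-3)F(z)-o(1)$. Hence the horizon in Theorem 2(c) is optimal.

*Proof.* Assumptions 1 and 2 hold with $m^*$ uniform. Lemma 5 applies with $a=1$, $a'=2$ and $\mu_0=4$, and gives a Markov $(\kappa/n,M)$-pair of horizon one. Let $w=(-1,-1,2)/\sqrt6$.

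The function $H_F-F$ is a polynomial of degree at most four, bounded by $L/(2n)$ on $\mathcal P$. By equivalence of norms, its Lipschitz constant is $O(1/n)$. Thus Lemma 4 can be used with $\omega=O(\delta/n)$ whenever $\delta=|z_1-z_0|>4\eta$.

(a) For $\lambda\le1$ we have $L=4$ and $\mu=4\lambda/3$, so $\kappa$ and $M$ do not depend on $\lambda$. Since $\nabla F(m^*+\delta w)=\mu\delta w$, we may take $L_w=\mu$ in the proof of Theorem 3. Then $c_1=1/(1024M\mu)$, and $c_1\kappa\ge2M$ for small $\lambda$. The choice $L_w=L$ was needed only to obtain $2\omega<\varepsilon/2$. This now follows from $\omega=O(\delta/n)=O(\varepsilon/\sqrt n)$. The proof therefore applies with $k_0=1$, and all its pairs are Markov.

(b) Here $F(m^*+\delta w)=\frac49\delta^4$ and $|\nabla F(m^*+\delta w)|\le2\delta^3$. Extend the pair twice, each time with

$$\eta=2\sqrt{M/n},\quad\delta=\big(\varepsilon/(16\eta)\big)^{1/3},\quad z_0=m^*,\quad z_1=m^*+\delta w,\quad G=2\delta^3.$$

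In the first extension, $\varepsilon\asymp n^{-1}$ and $\delta\asymp n^{-1/6}$. Since $4G\eta=\varepsilon/2$ and $\omega=o(\varepsilon)$, Lemma 4 applies, and the new gap has order $n^{-2/3}$. In the second, $\delta\asymp n^{-1/18}$. Lemma 4 applies for the same reasons, and the new gap has order $n^{-2/9}$. This exceeds $n^{-1/4}$ for large $n$, so Lemma 6 applies from horizon three. ∎

## V. Infinite Horizon

The proof of Theorem 2(a) shows that, under Assumption 1, every discounted NS equilibrium is within $L/((1-\beta)n)$ of $\hat W^\beta(P_X)$. Under DSS, no fixed discount factor is small enough to guarantee convergence.

**Theorem 5.** Let Assumption 1 hold.

(a) If $\beta\le\rho/(12\sqrt n)$, then $\Gamma^\beta_n\le4|\mathcal X|L/n$.

(b) Let Assumption 2 also hold. For each $z\in O$ there is $C$ such that, whenever $C/\sqrt n\le\beta<1$, some stationary DNE satisfies $(1-\beta)W(d)\ge F(z)-C/\sqrt n$ for all $d$.

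*Proof.* (a) Apply Lemma 3 with $V=\beta\hat W^\beta$, $\varepsilon=\beta\Gamma^\beta_n$ and $b=0$. This gives

$$\Gamma^\beta_n\le\frac{|\mathcal X|L}{(1-\beta)n}+\beta\big(K+1+K\sqrt{2n}\big)\Gamma^\beta_n.$$

The last coefficient is at most $3K\beta\sqrt n\le1/2$. Since $\Gamma^\beta_n$ is finite and $\beta\le1/2$, the claim follows.

(b) By enlarging $C$, we may assume that $n$ is large. Choose $z_0=z$ and $z_1\in O$ with $\Delta=F(z_1)-F(z_0)>0$. For $y\in[\Delta/4,2\Delta]$, apply Lemma 4 with

$$M=1,\quad\eta=2/\sqrt n,\quad G=\max|\nabla F|,\quad\chi=\beta y\mathbf 1_S.$$

Condition (8) holds if $C$ is large. The minima $v_0(y)$ and $v_1(y)$ are continuous in $y$, and (10) gives

$$|v_1(y)-v_0(y)-\Delta|\le\Delta/2+O(n^{-1/2})\le3\Delta/4.$$

Hence $v_1-v_0$ maps $[\Delta/4,2\Delta]$ into itself and has a fixed point $y$.

For this $y$, play $\gamma^{p_0}$ on $S$ and $\gamma^{p_1}$ off $S$. Put $v=v_1/(1-\beta)$ and $W=v-y\mathbf 1_S$. Then $H_{F+\beta W}(p_i)=\beta v+v_i$, which equals $v-y$ for $i=0$ and $v$ for $i=1$. Thus $W$ is the value of this strategy. By (7) and Lemma 1, the strategy is a DNE. Finally, (9) gives

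$$(1-\beta)(v-y)=v_0+\beta y\ge F(z)-4G/\sqrt n.\qquad∎$$

We now drop Assumptions 1 and 2, so that the dynamics may be coupled and the cost non-convex. Let $R(m)$ be the set of points $f(m,\gamma)$ as $\gamma$ varies. For $m'\in R(m)$, define

$$\mathcal L(m,m')=F(m')+\min\{\ell(m,\gamma):f(m,\gamma)=m'\}.$$

A *flow* is a sequence with $m_{t+1}\in R(m_t)$ for all $t$. Its *cost* is $\sum_t\beta^{t-1}\mathcal L(m_t,m_{t+1})$.

**Assumption 3.** For every $m\in\mathcal P$, the set $R(m)$ has nonempty interior, and there are two flows from $m$ with different costs.

**Theorem 6.** Fix $\beta\in(0,1)$ and let Assumption 3 hold. For every flow with $m_1=P_X$, there are stationary DNEs of the $n$-player games under which $d_t\to m_t$ in probability for each $t$, and whose expected costs converge to the cost of the flow.

*Proof.* See Appendix C. ∎

**Remark 2.** Unlike the usual folk theorem for stochastic games [21], Theorem 6 does not require $\beta\to1$. It shows that, under Assumption 3, the indeterminacy of the cooperative mean-field equation of [1] is present in the finite games. Any refinement that excludes a feasible flow also excludes a limit of stationary DNEs.

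## VI. Numerical Example

**Example 1.** Each of $n$ users sends one request per stage to one of two servers. The request reaches the chosen server with probability $0.9$, and the other server otherwise. Identify the deep state with the fraction $d$ of requests at the first server, and let $F(d)=(d-\frac12)^2$. Assumptions 1 and 2 hold with $\mu=L=1$, $O=(0.1,0.9)$ and $\sup_OF=0.16$.

If the load is not announced, every equilibrium costs at most $1/n$ per stage on average. If it is announced and $T\sim\theta\tau_n$, then by (13) the average cost of the worst DNE tends to $0.16(1-1/\theta)^+$. The value $0.16$ is the limiting cost when all users choose the same server.

One stage of amplification can be computed directly. Suppose that the continuation cost is higher by $\varepsilon$ when at most $k$ requests reach the first server. By (7), a common arrival probability $p\in O$ is an equilibrium of the stage if

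$$(2p-1)\Big(1-\frac1n\Big)=\varepsilon n\binom{n-1}kp^k(1-p)^{n-1-k}.$$

For $n=10^6$, $p=0.8$ and $k=np$, Stirling's formula gives $\varepsilon\approx6.0\times10^{-4}$. This difference sustains a stage cost of about $0.09$, roughly $150$ times larger.

## VII. Conclusions

For strongly convex cooperative games satisfying Assumption 1, convexity can replace the uniqueness hypothesis of [1] at each fixed horizon, and the rate improves to $1/n$. Under Assumption 2, the constant is necessarily doubly exponential in the horizon. The approximation then fails beyond horizon $\log_2\log_2n+O(1)$, and above a discount factor of order $n^{-1/2}$.

The lower bounds concern the worst equilibrium, and the best fair strategy is always an equilibrium as well. The upper bounds under DSS cover fair strategies only. It remains open which games exhibit the doubly exponential growth in Markov strategies.

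## Appendix A. Proof of Lemma 2

In the variables $\nu_t(x,u)=m_t(x)\gamma_t(u|x)$, the mean-field problem has a convex objective and linear constraints. Its value $\hat W$ is therefore convex in $m_1$. For any $n$-player profile, the expected empirical state–action distributions satisfy these constraints. Jensen's inequality then gives the lower bound on the cost.

Fix a sequence of local laws, and let $J(m)$ be its mean-field cost from $m$. Each $m_t$ is the image of $m$ under a stochastic matrix, whose Euclidean operator norm is at most $\sqrt{|\mathcal X|}$. Hence $J$ is $\Lambda$-regular with the constant stated in the lemma. Its gradient is bounded uniformly over the sequences of laws, so $\hat W$ is continuous.

At an interior point $m$, choose an optimal sequence. Then $\hat W\le J$, with equality at $m$. Every subgradient of $\hat W$ at $m$ is a subgradient of $J$, and so equals $\nabla J(m)$. This gives both inequalities in the definition of regularity. For a boundary point, pass to the limit along interior points whose gradients converge. ∎

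## Appendix B. Proof of Lemma 5

Let $p^0$ minimize $H_F$ on $\mathcal P$, and put $h=H_F(p^0)$. By (6), $F(p^0)\le h\le L/(2n)$. Hence $|p^0-m^*|\le\delta_0$ for large $n$. By (7), playing $\gamma^{p^0}$ at every stage is a DNE with constant value $kh$. This is the high equilibrium.

The low equilibrium is the best fair strategy, obtained by minimizing $Q$ in backward induction. It is a DNE by Lemma 1. Its value satisfies $W\ge0$, so $kh-W\le Mk\kappa/n$. It remains to exhibit a fair strategy that saves $\kappa/n$ per stage when started in $O$.

At deep state $d$, put $\zeta_i=\mathbf 1\{x^i=a\}-d(a)$, so that $\sum_i\zeta_i=0$. Give player $i$ the next-state law

$$p_i=p^0+s\zeta_i(e_a-e_{a'}),\qquad0\le s\le\delta_0.$$

These laws lie in $O$ and depend only on $(x^i,d)$, so a local law implements them. Let $Y_i$ be the next states, and put $\Phi(s)=\mathbb EF(d^+)$. Then $\Phi(0)=h$ and $\Phi'(s)=\sum_i\zeta_iA_i$, where

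$$A_i=\mathbb E[F(d^+)|Y_i=a]-\mathbb E[F(d^+)|Y_i=a'].$$

For $i\ne j$, define

$$A_{ij}(y)=\mathbb E[F(d^+)|Y_i=a,Y_j=y]-\mathbb E[F(d^+)|Y_i=a',Y_j=y].$$

By symmetry, $A_i=p_j\cdot A_{ij}$ and $A_j=p_i\cdot A_{ij}$. Thus

$$A_i-A_j=-s(\zeta_i-\zeta_j)\big(A_{ij}(a)-A_{ij}(a')\big).$$

The last factor is an expected second difference of $F$ with step $(e_a-e_{a'})/n$, so it is at least $2\mu_0/n^2$. The scalar form of identity (3) yields

$$\Phi'(s)=\frac1n\sum_{i<j}(\zeta_i-\zeta_j)(A_i-A_j)\le-\frac{2\mu_0s}{n}\,d(a)(1-d(a)).$$

Therefore $\Phi(\delta_0)\le h-\mu_0\delta_0^2\,d(a)(1-d(a))/n$.

Use $s=\delta_0$ at every stage. If $d_1\in O$, then $d_1(a)(1-d_1(a))\ge\rho^2$. For $t\ge2$, conditional independence and $P\ge\rho$ give

$$\mathbb E[d_t(a)(1-d_t(a))]\ge\frac{n-1}n\rho^2\ge\frac{\rho^2}2.$$

Hence $W\le kh-k\kappa/n$ on $O\cap\mathcal E_n$. For $k=1$ the pair is Markov by definition. ∎

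## Appendix C. Proof of Theorem 6

All discounted costs are bounded in absolute value by $\bar C=(\max|r|+\max|F|)/(1-\beta)$. Call a transition $(m,m')$ *interior* if $m'\in\operatorname{int}R(m)$. Call a flow interior if all its transitions are.

*Step 1: continuity.* By compactness, $\mathcal L$ is lower semicontinuous. We show that the interior transitions form a relatively open set on which $\mathcal L$ is continuous.

Suppose that $B(m',2\alpha)\subset R(m)$. For $\tilde m$ near $m$, a comparison of support functions gives $B(m',\alpha)\subset R(\tilde m)$, which proves openness. Let $\gamma$ attain $\mathcal L(m,m')$, and fix $\theta\in(0,1)$. For $(\tilde m,\tilde m')$ near $(m,m')$, the point

$$f(\tilde m,\gamma)+\big(\tilde m'-f(\tilde m,\gamma)\big)/\theta$$

lies in $B(m',\alpha)$, so it equals $f(\tilde m,\gamma')$ for some $\gamma'$. The law $(1-\theta)\gamma+\theta\gamma'$ moves $\tilde m$ to $\tilde m'$ at cost at most $\mathcal L(m,m')+O(\theta)+o(1)$. This proves upper semicontinuity.

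Fully mixed laws generate interior flows, because $f(m,\cdot)$ is affine. Given any flow, mix its minimizing laws with the uniform law, using a weight that tends to zero. The resulting interior flows converge at each time. Their costs also converge, by lower semicontinuity of $\mathcal L$ and continuity of the data. It therefore suffices to approximate interior flows.

By this approximation and Assumption 3, each $m$ admits two sequences of fully mixed laws whose flows have different costs. Interpolate linearly between them. The cost of the resulting flow is jointly continuous in the interpolation parameter and the starting point. By compactness of $\mathcal P$, there is $\Delta>0$ such that the costs of the interior flows from any point contain an interval of length $\Delta$.

*Step 2: a finite automaton.* Choose $N$ so large that $\Delta/N>4\beta^N\bar C$. From each $m$, take $N+1$ interior flows whose costs increase in steps of $\Delta/N$. Keep the first $N$ points after $m$ in each flow, and call these sequences the *paths of levels* $0,\dots,N$. The costs of their first $N$ transitions increase with the level in steps greater than $2\beta^N\bar C$.

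By Step 1, the same paths have these properties from every starting point near $m$. A finite collection of paths thus supplies, for each $m\in\mathcal P$, paths $y^{m,0},\dots,y^{m,N}$ with these properties. Add to this collection the path $y^\circ=(m_2,\dots,m_{N+1})$ of the given interior flow.

A *node* is a triple $\nu=(y,t,i)$, where $y$ is in the collection, $1\le t\le N$ and $0\le i\le t$. Its position is $z_\nu=y_t$. Its two successors $\nu^0,\nu^1$ are

$$\nu^k=(y,t+1,i+k)\ \text{ if }t<N,\qquad\nu^k=(y^{y_N,i},1,k)\ \text{ if }t=N.$$

Add a root at position $m_1$, with successors $(y^\circ,1,k)$. Define $U$ by

$$U(\nu)=\mathcal L(z_\nu,z_{\nu^0})+\beta U(\nu^0).$$

Since $|U|\le\bar C$, the spacing of the levels makes $U(y,N,i)$ strictly increasing in $i$. The same then holds for every $U(y,t,i)$. The two successors of a node have the same position and consecutive counters. Hence, for some $h>0$,

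$$\mathcal L(z_\nu,z_{\nu^1})+\beta U(\nu^1)>U(\nu)+h\quad\text{for all }\nu.\tag{14}$$

Move the non-root positions by arbitrarily small amounts so that all positions are distinct, and recompute $U$. By Step 1, all transitions remain interior and (14) is preserved.

*Step 3: a constrained team problem.* Choose $\eta>0$ so that the balls $B(z_\nu,3\eta)$ are disjoint. Call $B(z_\nu,\eta)$ the *core* of $\nu$, and the rest of $B(z_\nu,3\eta)$ its *shell*. For small $\eta$, every transition from $B(z_\nu,3\eta)\cap\mathcal P$ to $B(z_{\nu^k},2\eta)$ is interior. Its cost differs from $\mathcal L(z_\nu,z_{\nu^k})$ by at most $\omega_\eta$, where $\omega_\eta\to0$ as $\eta\to0$.

Give a deep state $d$ the target $\sigma(d)=\nu^0$ in the core of $\nu$, and $\sigma(d)=\nu^1$ in its shell. At these states, admit only the laws with

$$|f(d,\gamma)-z_{\sigma(d)}|\le2\eta.\tag{15}$$

At all other deep states, admit every law. Let $V$ solve the discounted Bellman equation $V(d)=\min Q(d,\gamma;F+\beta V)$ over admissible laws, and fix a minimizing stationary strategy.

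For $d\in B(z_\nu,3\eta)$, put $\bar U(d)=\mathcal L(z_\nu,z_{\sigma(d)})+\beta U(\sigma(d))$. This equals $U(\nu)$ on the core and exceeds $U(\nu)+h$ on the shell. Let $E$ be the maximum of $|V-\bar U|$ over the deep states in these balls. Below, $o(1)$ refers to $n\to\infty$ at fixed $\eta$, uniformly in $d$ and $\gamma$.

By (1), an admissible law sends $d^+$ into the core or shell of $\sigma(d)$ with probability $1-o(1)$. If $\pi$ is the probability of the shell, then

$$Q(d,\gamma;F+\beta V)\ge\bar U(d)-\omega_\eta-\beta E+\beta h\pi-o(1).$$

The cheapest law with $f(d,\gamma)=z_{\sigma(d)}$ reaches the core with probability $1-o(1)$, so

$$V(d)\le\bar U(d)+\omega_\eta+\beta E+o(1).$$

These two inequalities imply that, for every minimizing law,

$$E\le\frac{\omega_\eta}{1-\beta}+o(1),\qquad\pi\le\frac{2\omega_\eta}{\beta(1-\beta)h}+o(1).\tag{16}$$

If (15) held with equality, then (1) would give $\pi=1-o(1)$. For small $\eta$ and large $n$, this contradicts (16). Each minimizing law is therefore a local minimizer among all local laws. By Lemma 1, the strategy is a stationary DNE.

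*Step 4: convergence.* The initial deep state lies in the core of the root with probability $1-o(1)$. By (16), the next $N$ deep states lie in the cores of the nodes $(y^\circ,t,0)$, except with probability at most $2N\omega_\eta/(\beta(1-\beta)h)+o(1)$.

The expected cost is within $E+o(1)$ of $U$ at the root. Up to the effect of moving the positions, that value is within $2\beta^N\bar C$ of the cost of the flow. Choose $N$ large, then the displacements small, then $\eta$ small, and finally $n$ large. A diagonal sequence gives the required equilibria. ∎
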